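# Anderson Acceleration and GMRES with Bounded Work per Step

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a linear problem, full-depth Anderson Acceleration produces the GMRES iterates, and it reduces to a short-term recurrence when the matrix is symmetric. We determine all matrices for which these iterates can be produced with a bounded number of stored vectors and a bounded number of function evaluations per step, by a recurrence of any form. For almost every initial guess, $d$ evaluations per step suffice if and only if some nonconstant polynomial of degree at most $d$ in the matrix is Hermitian or unitary on the Krylov space, up to a term of bounded rank. This extends the Faber–Manteuffel theorem from one prescribed recurrence to all methods built from function evaluations and linear combinations. The least cost per step is an integer whenever it is finite, and every positive integer occurs.

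## 1. Introduction and Motivation

Anderson Acceleration (AA) [2] solves $f(x)=0$ by combining past iterates. Its full-depth version AA($\infty$) forms the affine combination $(\bar x_j,\bar f_j)$ of the pairs $(x_i,f(x_i))$, $i\le j$, for which $\|\bar f_j\|$ is smallest, and sets $x_{j+1}=\bar x_j+\beta_j\bar f_j$. We consider the linear problem

$$f(x)=b-Ax,\qquad A\in\mathbb C^{n\times n}\ \text{nonsingular}.$$

Unless the method breaks down, $\bar x_j$ is then the $j$-th GMRES iterate [14, 15, 16], and the storage and work of step $j$ grow with $j$.

Tang, Xu, He, Saad and Xi [15] showed that this growth can be avoided when $A$ is symmetric. Their variant AATGS, which truncates a Gram-Schmidt process, then reproduces AA($\infty$) with a window of size three. A related scheme is studied in [17]. It is also noted in [15] that a similar simplification occurs for $I+S$ with $S$ skew-symmetric, and that no equivalence was found between limited-depth AATGS and the classical truncated Krylov methods. Since the same iterates can be organized in such different ways, we ask for which matrices *any* organization has bounded cost per step.

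For one particular organization the answer is the theorem of Faber and Manteuffel [7], see also [11]. Orthogonalizing each new Krylov vector against a few predecessors is exact for all starting vectors only if $A^*$ is a polynomial of low degree in $A$, or the minimal polynomial of $A$ has low degree. Other recurrences escape this theorem. Jagels and Reichel [9] used Gragg's isometric Arnoldi process to treat shifted unitary matrices. Barth and Manteuffel [3] showed that coupled recurrences exist when $A^*$ is a rational function of $A$ of low degree plus a matrix of low rank, and algorithms for such matrices are developed in [4, 5]. Liesen [10] showed that, without the low-rank term, only rational functions of degree one are compatible with many distinct eigenvalues. These works concern recurrences of a prescribed shape with one matrix-vector product per step. Recurrences of higher order are known for polynomials orthogonal on harmonic curves and lemniscates [6, 12, 13], and the sufficient condition below is a matrix form of that idea.

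Our main contribution is the converse, with no assumption on the shape of the recurrence and with any bounded number of products per step. The products may be applied to arbitrary stored vectors and distributed unevenly over the steps. In this generality the Arnoldi Hessenberg matrix need not have the low-rank blocks on which [3, 4, 5] rely. We work instead with polynomial relations among the Arnoldi polynomials, and show that for generic starting vectors these relations admit a Euclidean division.

Section 2 states the main theorem, proves sufficiency and gives an algorithm. Section 3 proves necessity. Section 4 contains examples, and Section 5 concludes.

Throughout, $(\cdot,\cdot)$ is an arbitrary inner product on $\mathbb C^n$. It defines the norm being minimized, adjoints, and the words Hermitian and unitary. Arithmetic is exact. Table 1 lists the notation.

| Symbol | Description | Symbol | Description |
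|---|---|---|---|
| $f_0,\ v$ | $b-Ax_0,\ Af_0$ | $\mathcal P_j$ | polynomials of degree $<j$ |
| $\mathcal K_j(y)$ | $\{p(A)y:p\in\mathcal P_j\}$ | $\mathcal K,\ N$ | $\mathcal K_n(v)$ and its dimension |
| $q_1,\dots,q_N$ | Arnoldi basis started at $v$ | $P_j$ | orthogonal projector onto $\mathcal K_j(v)$ |

*Table 1: Notation.*

## 2. Realizations of AA($\infty$) with Bounded Memory

From now on $\bar x_j$ denotes the minimizer of $\|b-Ax\|$ over $x_0+\mathcal K_j(f_0)$, so that

$$A(\bar x_j-x_0)=P_jf_0=\sum_{i\le j}\theta_iq_i,\qquad \theta_i=(f_0,q_i).\tag{2.1}$$

### 2.1. The main theorem

A *product* replaces a subspace $Z$ by $Z+\operatorname{span}\{Ay\}$ for some $y\in Z$.

**Definition 2.1.** A *realization* of length $k$ and memory $s$ is a sequence of subspaces $W_0,\dots,W_k$ of dimension at most $s$ with the following property. For $1\le j\le k$, the space $W_j$ contains $\bar x_j-x_0$ and lies in a space obtained from $W_{j-1}$ by finitely many products. The *cost* is the total number of products.

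Any procedure that generates the $\bar x_j$ by evaluating $f$ and forming linear combinations gives a realization. One takes for $W_j$ the span of $b$, $x_0$ and the vectors held after step $j$. The definition allows more than this: scalars are free, $W_0$ may contain precomputed vectors, and the workspace within a step is unlimited. Products with $A^*$ are excluded, since AA has no access to them.

The structure that decides the question is

$$\pi(A)|_{\mathcal K}=H+E,\qquad \pi\ \text{a nonconstant polynomial},\quad H\ \text{Hermitian or unitary on }\mathcal K.\tag{2.2}$$

If $A$ is nonderogatory, then $\mathcal K=\mathbb C^n$ for almost every $x_0$, and (2.2) is a condition on $A$ alone.

**Theorem 2.2.**

(i) *For every $x_0$, if (2.2) holds with $\deg\pi=d$ and $\operatorname{rank}E=\rho$, then there is a realization of length $N$ and memory $2d+2\rho+1$ with at most $d$ products in each step.*

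(ii) *For every real $\gamma\ge1$ and integer $s\ge1$ there is a constant $C=C(\gamma,s)$ such that the following holds for every $n$, every inner product, every nonsingular $A$, every $b$ and almost every $x_0\in\mathbb C^n$. If for some $k$ with $C\le k\le N$ there is a realization of length $k$, memory $s$ and cost at most $\gamma k$, then (2.2) holds with*

$$\deg\pi\le\gamma,\qquad \operatorname{rank}E\le C.$$

*With $c=\lfloor\gamma\rfloor$, one can moreover arrange that either $\deg\pi<c$ or $\operatorname{rank}E\le 2(c+1)s/(c+1-\gamma)$.*

Thus a method that is economical for its first $C$ steps already forces the structure, however large $n$ is.

### 2.2. Proof of sufficiency

We work in $\mathcal K$, write $X=\pi(A)$, and set $q_i=0$ for $i>N$. Let $T_i$ be the range of $P_iX(I-P_i)$.

In a $2\times2$ partition of $H$ with square diagonal blocks, the two off-diagonal blocks have equal rank. This is clear for Hermitian $H$. For unitary $H$ it follows from $H_{12}H_{12}^*=I-H_{11}H_{11}^*$ and $H_{21}^*H_{21}=I-H_{11}^*H_{11}$. Since $X\mathcal K_i(v)\subset\mathcal K_{i+d}(v)$, we get

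$$\dim T_i\le 2\rho+\operatorname{rank}\,(I-P_i)XP_i\le 2\rho+d.\tag{2.3}$$

By the definition of $T_i$,

$$T_i\subset T_{i-1}+\operatorname{span}\{q_i\},\qquad Xq_i\in T_{i-1}+\operatorname{span}\{q_i,\dots,q_{i+d}\},$$

and the coefficient of $q_{i+d}$ in $Xq_i$ is nonzero when $i+d\le N$. Put $W_0=\operatorname{span}\{f_0\}$, and define $W_i$ for $i\ge1$ by

$$AW_i=T_{i-1}+\operatorname{span}\{q_i,\dots,q_{i+d-1},P_if_0\}.$$

Then $W_1=\mathcal K_d(f_0)$ and $AW_{i+1}\subset AW_i+\operatorname{span}\{Xq_i\}$. Hence $W_{i+1}$ is reached by applying $\pi(A)$ to $A^{-1}q_i\in W_i$, which takes $d$ products. Together with (2.1) and (2.3), this proves Theorem 2.2(i). ∎

### 2.3. Generic ranks

Consider a matrix whose entries are polynomials in a vector $y$ and in the complex conjugate of a vector $w$. It attains its maximal rank on an open set of pairs $(w,y)$ of full measure. It also does so at $(v,v)$ and at $(v,A^{-1}v)$ for almost every $v$, because a nonzero polynomial in $(\bar v,v)$ vanishes only on a null set.

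The next lemma is the standard perturbation argument for spaces of matrices of bounded rank [1, 8].

**Lemma 2.3.** *If $\operatorname{rank}(L+\tau L')\le\operatorname{rank}L$ for all $\tau\in\mathbb C$, then $L'$ maps the kernel of $L$ into the range of $L$.*

*Proof.* Suppose $Ly=0$ and $L'y$ is outside the range of $L$. For small $\tau\ne0$, the range of $L+\tau L'$ contains $L'y$ and vectors close to a basis of the range of $L$. These vectors are independent, a contradiction. ∎

**Lemma 2.4.** *For any matrices $B_1,\dots,B_r$, the function $\varphi(j)=\max_y\dim\sum_iB_i\mathcal K_j(y)$ is concave in $j\ge0$. If $A$ is nonderogatory and $R$ is any matrix, then $\dim R\mathcal K_j(y)=\min\{j,\operatorname{rank}R\}$ for almost every $y$.*

*Proof.* Let $S_j(y)=\sum_iB_i\mathcal K_j(y)$. The spaces $S_j(y)$ and $S_j(Ay)$ have sum $S_{j+1}(y)$, and both contain $S_{j-1}(Ay)$. For almost every $y$ all four have maximal dimension, so $\varphi(j+1)+\varphi(j-1)\le2\varphi(j)$. For a single matrix $R$, the increments of $\varphi$ are therefore nonincreasing and belong to $\{0,1\}$. If $A$ is nonderogatory, $\varphi(j)=\operatorname{rank}R$ for $j\ge n$. ∎

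### 2.4. A truncated Gram-Schmidt algorithm

The scalars in Section 2.2 depend on $E$. Algorithm 2.1 needs only $\pi$ and a bound on $\rho$. Like AATGS, it applies the same linear combinations to paired vectors $u_i$ and $q_i$, here with the sign convention $q_i=Au_i$. It keeps a second window, holding recent vectors as they were before orthogonalization. For $d=1$ this is a recurrence of Barth–Manteuffel type, see [4, Eq. (1.3)].

**Algorithm 2.1.** Input: $x_0$, a polynomial $\pi$ of degree $d$, and a window size $m$. Set $\bar x_0=x_0$ and $\bar f_0=q_0=f_0$. For $j=1,2,\dots$ until convergence:

1. Set $(\hat u_j,\hat q_j)=(q_{j-1},Aq_{j-1})$ if $j\le d$, and $(\hat u_j,\hat q_j)=(\pi(A)u_{j-d},\pi(A)q_{j-d})$ otherwise.
2. Set $Q=[q_{j-m-d},\dots,q_{j-1},\hat q_{j-m},\dots,\hat q_{j-1}]$, omitting indices below $1$. Form $U$ in the same way from the $u_i$ and $\hat u_i$.
3. Compute a minimizer $\eta$ of $\|\hat q_j-Q\eta\|$, and let $\sigma$ be the minimum.
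4. Set $q_j=(\hat q_j-Q\eta)/\sigma$ and $u_j=(\hat u_j-U\eta)/\sigma$.
5. Set $\theta_j=(\bar f_{j-1},q_j)$, $\bar x_j=\bar x_{j-1}+\theta_ju_j$ and $\bar f_j=\bar f_{j-1}-\theta_jq_j$.

Line 1 takes at most $d$ products, because $Au_{j-d}=q_{j-d}$ is known.

**Proposition 2.5.** *Let $A$ be nonderogatory and $\pi(A)=H+E$, with $H$ Hermitian or unitary. If $m\ge d+2\operatorname{rank}E$, then for almost every $x_0$ Algorithm 2.1 produces all the GMRES iterates.*

*Proof.* Let $X=\pi(A)$ and $i\le k\le n$. Consider the matrix of inner products between the natural spanning vectors of $\mathcal K_k(y)$ and of $\mathcal K_i(w)+X^*\mathcal K_i(w)$. By Lemma 2.4 its maximal rank is $\min\{k,\varphi(i)\}$, where $\varphi(i)$ is the maximal dimension of the second space. Its rank at $(v,v)$ is

$$i+\dim P_iX\operatorname{span}\{q_{i+1},\dots,q_k\},$$

and the two agree for almost every $v$. Taking $k=n$ gives $\varphi(i)=i+\dim T_i$. Taking $k=i+m\le n$ and using (2.3) gives $P_iX\operatorname{span}\{q_{i+1},\dots,q_{i+m}\}=T_i$.

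Suppose that $q_1,\dots,q_{j-1}$ have been computed correctly up to phases, and put $i=j-m-d-1$. If $i\le0$, the range of $Q$ is $\mathcal K_{j-1}(v)$. Otherwise it is $T_i+\operatorname{span}\{q_{i+1},\dots,q_{j-1}\}$, and $P_i\hat q_j\in T_i$. In both cases it lies in $\mathcal K_{j-1}(v)$ and contains $P_{j-1}\hat q_j$. Line 4 thus performs a full orthogonalization, and Line 5 is (2.1). ∎

## 3. Necessity of the Structure

We now prove Theorem 2.2(ii). A cheap realization yields relations of low degree among a few consecutive Arnoldi polynomials. We show that all such relations have a common factor which is locally independent of the starting vector, and then that this factor has the form $\pi(z)-\pi(\lambda)$.

### 3.1. Relations and regular pairs

It is essential to let the vector that generates the Krylov space vary independently of the vector that defines orthogonality. For a *level* $j$ and a pair of vectors $(w,y)$, put

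$$\mathcal E=\{p\in\mathbb C[\lambda]:\ p(A)y\perp\mathcal K_j(w)\},\qquad \mathcal E_t=\mathcal E\cap\mathcal P_{j+t}.$$

**Definition 3.1.** A *relation of size $(D,t)$* is a polynomial $F(z,\lambda)=\sum_{l=0}^Dz^lF_l(\lambda)$ with all $F_l\in\mathcal E_t$ and $F(z,z)\equiv0$.

These relations form the kernel of the linear map

$$L_{j,D,t}(w,y):\ (F_l)\in\mathcal P_{j+t}^{D+1}\ \longmapsto\ \Big(\sum_lz^lF_l(z),\ \big[(F_l(A)y,A^aw)\big]_{l\le D,\ a<j}\Big).$$

Let $N_0$ be the degree of the minimal polynomial of $A$. We call $(w,y)$ *regular* if, for all $j,D,t\le N_0$, these maps and the moment matrices $[(A^{a'}y,A^aw)]_{0\le a,a'<j}$ have their maximal rank at $(w,y)$. Regular pairs form an open set, and the spaces of relations have the same dimensions at all of them. The moment matrices at a regular pair are nonsingular, as they are when $w=y$ has grade $N_0$. Consequently

$$\mathbb C[\lambda]=\mathcal P_j\oplus\mathcal E.\tag{3.1}$$

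For almost every $x_0$ both $(v,v)$ and $(v,f_0)$ are regular, and we fix such an $x_0$. Then $N=N_0$. Also $\theta_i\ne0$ for $i\le N$. Indeed, $\theta_i=0$ would make $q_i\in\mathcal K_i(v)$ orthogonal to $\mathcal K_i(f_0)$, and a moment matrix of $(v,f_0)$ would be singular.

### 3.2. The relations produced by a realization

Put $c=\lfloor\gamma\rfloor$ and $\gamma'=(\gamma+c+1)/2$, so that $\gamma<\gamma'<c+1$. Let

$$t_0=\big\lfloor (c+1)s/(c+1-\gamma')\big\rfloor+1.$$

**Lemma 3.2.** *There is an integer $M=M(\gamma,s)\ge\max\{t_0,c+1\}$ with the following property. Let $J\ge2M$ be an integer and $2J\gamma'/(\gamma'-\gamma)\le k\le N$. If there is a realization of length $k$, memory $s$ and cost at most $\gamma k$, then at some level $j\in[J,k-J]$ the pair $(v,v)$ has*

(a) *a nonzero relation of size $(c,t_0)$, and*

(b) *a relation of size $(M,M)$ whose leading coefficient as a polynomial in $\lambda$ is a nonzero constant.*

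*Proof.* Let $\nu(i)$ count the products in the first $i$ steps, and let $j$ maximize $\nu(i)-\gamma'i$ over $J\le i\le k$. Then steps $j+1,\dots,j+i$ use at most $\gamma'i$ products. Moreover $\gamma k-\gamma'j\ge\nu(j)-\gamma'j\ge-\gamma'J$, which gives $j\le k-J$.

Let $y_1,\dots,y_s$ span $AW_j$, and define $\iota:\mathbb C[z]^s\to\mathbb C^n$ by $\iota(p_1,\dots,p_s)=\sum_lp_l(A)y_l$. Starting from the constant vectors $\mathbb C^s$, repeat the products of steps $j+1,\dots,j+i$ in $\mathbb C[z]^s$, with $z$ in place of $A$ and without discarding anything. This gives nested spaces

$$Z_i=\mathbb C^s+zY_i,\qquad Y_i\subset Z_i,\qquad \dim Y_i\le\gamma'i.$$

The elements of $Z_i$ have degree at most $\gamma'i$, and $\iota(Z_i)\supset AW_j+\dots+AW_{j+i}$. By (2.1) and $\theta_{j+i}\ne0$, there is $\xi_i\in Z_i$ with $\iota(\xi_i)=q_{j+i}$.

Write $q_i=\phi_i(A)v$ with $\deg\phi_i=i-1$. Suppose $\sum_{i\le t}a_i\xi_i=0$, where $t\le M$ and the polynomials $a_i$ have degree at most $D\le M$. Put

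$$F(z,\lambda)=\sum_{i\le t}a_i(z)\phi_{j+i}(\lambda).\tag{3.2}$$

The polynomial $F(z,z)$ annihilates $v$ and has degree less than $j+2M\le N$, so it is zero. Thus $F$ is a relation of size $(D,t)$, and it is nonzero unless all $a_i$ vanish.

(a) The space $Y_t$ has codimension at most $s$ in $Z_t$, and $zY_t\subset Z_t$. Hence

$$\dim\,(Z_t+zZ_t+\dots+z^cZ_t)\le\gamma't+(c+1)s.$$

For $t=t_0$ this is less than $(c+1)t$. The vectors $z^l\xi_i$ with $0\le l\le c$ and $1\le i\le t_0$ are therefore dependent, and (3.2) gives (a).

(b) Let $\mathcal M_i$ be the $\mathbb C[z]$-module generated by $\xi_1,\dots,\xi_i$, let $r_i\le s$ be its rank, and let $\tau_i$ be the dimension of the torsion part of $\mathbb C[z]^s/\mathcal M_i$. By the Smith normal form, $\tau_i$ is the degree of the greatest common divisor of the $r_i\times r_i$ minors of $[\xi_1,\dots,\xi_i]$. So $\tau_i\le s\gamma'i$. If $\mathcal M_i\ne\mathcal M_{i-1}$, then either $r_i>r_{i-1}$, or the ranks agree and $\tau_i<\tau_{i-1}$. It follows that $\mathcal M_i=\mathcal M_{i-1}$ for some $i$ bounded in terms of $\gamma$ and $s$. For this $i$,

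$$\xi_i=\sum_{l<i}a_l\xi_l,\qquad a_l\in\mathbb C[z].$$

To bound the degrees, choose a maximal $\mathbb C(z)$-independent subfamily $(\xi_l)_{l\in\mathcal I}$ of $\xi_1,\dots,\xi_{i-1}$ and a nonzero maximal minor $\Delta$ of it. By Cramer's rule each $\Delta\xi_l$ is a polynomial combination of this subfamily, so we may reduce $a_l$ modulo $\Delta$ for $l\notin\mathcal I$. Cramer's rule then bounds the remaining degrees by $2s\gamma'i$.

Choose $M$ larger than these bounds. The relation $\phi_{j+i}(\lambda)-\sum_{l<i}a_l(z)\phi_{j+l}(\lambda)$ satisfies (b). ∎

The realization plays no further role. The pair $(v,v)$ remains regular for the restriction of $A$ to $\mathcal K$. *For the rest of Section 3 we therefore assume that $\mathcal K=\mathbb C^n$.* Thus $A$ is nonderogatory, $v$ is cyclic and $n=N$.

### 3.3. Division of relations

A relation multiplied by a function of $\lambda$ is usually not a relation, so relations cannot be divided by one another directly. We introduce a quantity that is unaffected by such multiplications.

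Fix a level $j$ and a regular pair $(w,y)$. Let $\Lambda:\mathbb C(\lambda)\to\mathcal E$ take the polynomial part of a rational function and then project along $\mathcal P_j$, according to (3.1). This map preserves the degree of any function of degree at least $j$, where degree means order of growth at infinity. For $F=\sum_lz^lF_l\in\mathbb C(\lambda)[z]$ define

$$\Theta(F)=\sum_lz^l(\Lambda F_l)(z)\in\mathbb C[z],\qquad \delta(F)=\dim_{\mathbb C}\{\Theta(hF):\ h\in\mathbb C(\lambda)\}.$$

The map $\Theta$ is $\mathbb C$-linear and $\Theta(zF)=z\Theta(F)$. Hence, for $F,\tilde F,Q\in\mathbb C(\lambda)[z]$ with $Q\ne0$,

$$\delta(F+\tilde F)\le\delta(F)+\delta(\tilde F),\qquad \delta(QF)\le(1+\deg_zQ)\,\delta(F).\tag{3.3}$$

**Lemma 3.3.**

(a) *If $F$ is a relation of size $(D,t)$ with $D,t\le n$, then $\delta(F)\le(D+1)t$.*

(b) *If $0\ne F\in\mathbb C(\lambda)[z]$ and $\delta(F)\le r$, there is a nonzero relation of size $(\deg_zF,\ r+1)$.*

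*Proof.* (a) We show that every $\Theta(hF)$ lies in $\sum_{l\le D}z^l\mathcal E_t$, with $\mathcal E_t$ read in the variable $z$. If $h$ vanishes at infinity, this is clear, since then $\Lambda(hF_l)\in\mathcal E_t$. By linearity it remains to treat a polynomial $h$.

Apply Lemma 2.3 to $L_{j,D,t}(w,\,y+\tau h(A)y)$, which is affine in $\tau$, and to the kernel element $(F_l)$. We obtain $\tilde F_l\in\mathcal P_{j+t}$ with

$$\sum_lz^l\tilde F_l(z)=0,\qquad hF_l-\tilde F_l\in\mathcal E.$$

Thus $\Lambda(hF_l)=hF_l-\tilde F_l+\Lambda\tilde F_l$. Evaluate at $z$, multiply by $z^l$ and sum over $l$. The first two sums vanish, leaving $\Theta(hF)=\sum_lz^l(\Lambda\tilde F_l)(z)$ with $\Lambda\tilde F_l\in\mathcal E_t$.

(b) Multiply $F$ by an integer power of $\lambda$ so that $\max_l\deg F_l=j$. There is a nonzero $h\in\mathcal P_{r+1}$ with $\Theta(hF)=0$. Then $\sum_lz^l\Lambda(hF_l)(\lambda)$ is a relation of the stated size. It is nonzero because some $hF_l$ has degree at least $j$. ∎

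### 3.4. Almost invariant Krylov subspaces

The next two lemmas will convert a common factor of the relations into the structure (2.2).

**Lemma 3.4.** *Let $1\le t\le j\le n-t$ and $n>6t$. Suppose that a matrix $B$ satisfies $\dim(\mathcal K_j(w)+B\mathcal K_j(w))<j+t$ for all $w$ in a nonempty open set. Then there are coprime polynomials $p_0,p_1$ with*

$$\max\{\deg p_0,\deg p_1\}+\operatorname{rank}\big(Bp_1(A)-p_0(A)\big)<t.$$

*Proof.* The function $\varphi(i)=\max_w\dim(\mathcal K_i(w)+B\mathcal K_i(w))$ is concave by Lemma 2.4, and $\varphi(j)<j+t\le n=\varphi(n)$. Its first $j$ increments are therefore positive, so $\varphi(t)\le\varphi(j)-(j-t)<2t$.

For almost every $w$, the map $(a_0,a_1)\mapsto(Ba_1(A)-a_0(A))w$ on $\mathcal P_t^2$ has its maximal rank $\varphi(t)$. It has a nonzero kernel element $(a_0,a_1)$. By Lemma 2.3, applied to all perturbations of $w$, the matrix $T=Ba_1(A)-a_0(A)$ has rank at most $\varphi(t)<2t$.

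If $(\tilde a_0,\tilde a_1)$ and $\tilde T$ arise in this way from another vector, then

$$(a_0\tilde a_1-\tilde a_0a_1)(A)=\tilde Ta_1(A)-T\tilde a_1(A)$$

has rank less than $4t$. A nonzero polynomial of degree less than $2t$ in a nonderogatory matrix has rank greater than $n-2t>4t$. Hence $a_0\tilde a_1=\tilde a_0a_1$.

All these kernel elements are thus polynomial multiples $h_w\cdot(p_0,p_1)$ of one coprime pair. Let $d_0$ be the larger degree in this pair and $R=Bp_1(A)-p_0(A)$. For almost every $w$ we have $Rh_w(A)w=0$ with $0\ne h_w\in\mathcal P_{t-d_0}$. Lemma 2.4 gives $\operatorname{rank}R<t-d_0$. ∎

The second lemma is in the spirit of [10], which treats the case $\rho=0$.

**Lemma 3.5.** *Let $X$ be a matrix whose minimal polynomial has degree greater than $t^2$. Let $p_0,p_1$ be coprime with larger degree $d_0$, and let $\rho=\operatorname{rank}(X^*p_1(X)-p_0(X))$. If $d_0+\rho<t$, then $\alpha X+\alpha'I=H+E$ for some scalars $\alpha\ne0$ and $\alpha'$, with $H$ Hermitian or unitary and $\operatorname{rank}E\le\rho$.*

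*Proof.* Since $\rho$ is less than the order of $X$, we have $p_1\ne0$. For a polynomial $\Psi=\sum\psi_{al}\zeta^az^l$ write $\Psi[X]=\sum\psi_{al}(X^*)^aX^l$. With bars denoting conjugation of coefficients, put

$$\Phi=\zeta p_1(z)-p_0(z),\qquad \Phi^\#=\bar p_1(\zeta)z-\bar p_0(\zeta).$$

Both $\Phi[X]$ and $\Phi^\#[X]=\Phi[X]^*$ have rank $\rho$. Division in $\zeta$ gives

$$p_1^{d_0}\Phi^\#=\Phi Q+\chi(z),\qquad \deg_\zeta Q<d_0,\qquad \chi=p_1^{d_0}\,\Phi^\#(p_0/p_1,z).$$

Hence $\deg\chi\le d_0^2+1$ and $\operatorname{rank}\chi(X)\le(d_0+1)\rho$. The range of $\chi(X)$ is invariant under $X$. If $\chi$ were nonzero, the minimal polynomial would have degree at most $d_0^2+1+(d_0+1)\rho\le t^2$. So $\chi=0$.

This excludes $d_0=0$, and shows that $r=p_0/p_1$ satisfies $\bar r(r(z))=z$. Therefore $d_0=1$. Now $\Phi$ is irreducible, has degree one in each variable, and divides $\Phi^\#$. After scaling we may assume that $\Phi^\#=\Phi$, that is,

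$$\Phi=a\zeta z+\omega\zeta+\bar\omega z+a',\qquad a,a'\in\mathbb R.$$

If $a=0$, then $\omega\ne0$ and $Y=\bar\omega X+(a'/2)I$ satisfies $Y+Y^*=\Phi[X]$. So $\mathrm iY$ differs from a Hermitian matrix by $\mathrm i\Phi[X]/2$.

Otherwise scale to $a=1$. Then $\Phi[X]=(X+\omega I)^*(X+\omega I)-\sigma I$ with $\sigma=|\omega|^2-a'$. Here $\sigma\ne0$ by irreducibility, and $\sigma\ge0$ because $\Phi[X]$ is singular. All but $\rho$ singular values of $(X+\omega I)/\sqrt\sigma$ equal one, so this matrix is unitary up to rank $\rho$. ∎

### 3.5. Proof of Theorem 2.2(ii)

Define $M_c=M$ and $M_{i-1}=10M_i^3$ for $i=c,\dots,1$. Put $J=M_0$ and $C=\lceil2J\gamma'/(\gamma'-\gamma)\rceil$. Let $j$ be the level given by Lemma 3.2, so that $M_0\le j\le n-M_0$.

Let $d\in\{1,\dots,c\}$ be the least index for which regular pairs have a nonzero relation of size $(d,M_d)$. It exists by Lemma 3.2(a). Then

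$$\text{no regular pair has a nonzero relation of size }(d-1,M_{d-1}).\tag{3.4}$$

For $d=1$ this holds because a relation independent of $z$ is zero. Let $t\le M_d$ be least such that regular pairs have a nonzero relation of size $(d,t)$. If $d=c$, then $t\le t_0$.

**Step 1: a common factor.** Fix a regular pair and a nonzero relation $F^\circ$ of size $(d,t)$. By (3.4), $\deg_zF^\circ=d$. Write

$$F^\circ=\kappa(\lambda)G(z,\lambda),\qquad G=\sum_{l=0}^dz^lG_l(\lambda),$$

where the polynomials $G_l$ have no common zero. We claim that

$$G\ \text{divides every relation of size }(2M_d,2M_d).\tag{3.5}$$

Given such a relation $F$, write $F=QF^\circ+\tilde F$ in $\mathbb C(\lambda)[z]$ with $\deg_z\tilde F<d$. By (3.3), Lemma 3.3(a) and $d+1\le M_d$,

$$\delta(\tilde F)\le(2M_d+1)(2M_d+M_d^2)\le9M_d^3.$$

If $\tilde F\ne0$, Lemma 3.3(b) contradicts (3.4). So $\tilde F=0$, and Gauss's lemma gives (3.5) in $\mathbb C[z,\lambda]$. In particular, any nonzero relation of size $(d,2M_d)$ is $G$ times a polynomial in $\lambda$, and it determines $G$ up to a scalar.

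**Step 2: the factor is locally constant.** Let $(w,y)$ be regular. If $F$ is a relation of size $(d,t)$ at $(w,(I-\mu A)y)$, then $(1-\mu\lambda)F$ is a relation of size $(d,t+1)$ at $(w,y)$. So these two pairs have the same $G$ whenever both are regular.

To move $w$, take $\mu\ne0$ so small that the pairs $(w,(I-\mu A)^iy)$, $0\le i\le d+1$, are regular. Choose a nonzero relation $F^{(i)}$ of size $(d,t)$ at each of them. By minimality of $t$, each has degree exactly $j+t-1$ in $\lambda$. Thus the polynomials $(1-\mu\lambda)^iF^{(i)}$ are $d+2$ independent relations of size $(d,t+d+1)$ at $(w,y)$.

Some nonzero combination $F$ of them satisfies the $d+1$ further conditions $F_l(A)y\perp A^jw$, $0\le l\le d$. Then $F_l(A)y\perp\mathcal K_{j+1}(w)$, so $F$ is also a relation at $((I-\mu'A)w,y)$ for every $\mu'$. If that pair is regular, it has the same $G$ as $(w,y)$.

Since $v$ is cyclic, continuity of polynomial roots shows that every vector near $v$ has the form $\alpha\prod_{i=1}^{n-1}(I-\mu_iA)v$, with $\alpha$ near $1$ and all $\mu_i$ small. Applying the factors one at a time keeps the pair close to $(v,v)$, and hence regular. So one polynomial $G$ serves for all $(w,y)$ in a neighborhood of $(v,v)$.

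**Step 3: the factor has low degree in $\lambda$.** Let $e=\deg_\lambda G$ and

$$S(w)=\sum_{l=0}^dG_l(A)^*\mathcal K_j(w).$$

For each $(w,y)$ near $(v,v)$ there is a nonzero $\kappa\in\mathcal P_{j+t-e}$ with all $\kappa G_l\in\mathcal E$, that is, with $\kappa(A)y\perp S(w)$. Fix $w$ and let $y$ vary. Lemma 2.4, with $R$ the orthogonal projector onto $S(w)$, gives

$$\dim S(w)<j+t-e\qquad\text{for all }w\text{ near }v.\tag{3.6}$$

The $G_l$ have no common zero, so some linear combination of the matrices $G_l(A)$ is nonsingular. Hence $\dim S(w)\ge j$, and $e<t$.

**Step 4: the factor is $\pi(z)-\pi(\lambda)$.** We now work at $(v,v)$, with $\kappa$ as in Step 1. By (3.5), $G$ divides the relation of Lemma 3.2(b). Its leading coefficient in $\lambda$ is therefore constant, which means that $\deg G_0=e>\deg G_l$ for $l\ge1$. Put

$$\Omega(z,\lambda)=G_d(z)G_0(\lambda)-G_0(z)G_d(\lambda).$$

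Since $\kappa G_0$ and $\kappa G_d$ belong to $\mathcal E_t$, the polynomial $\kappa(\lambda)\Omega$ is a relation of size $(e,t)$. By Step 3 and (3.5) it is divisible by $G$. As $G$ has no nonconstant factor depending only on $\lambda$, it divides $\Omega$. Comparing degrees and leading coefficients in $\lambda$ gives $\Omega=G_d(z)G$. The antisymmetry of $\Omega$ now reads

$$G_d(z)G(z,\lambda)=-G_d(\lambda)G(\lambda,z).$$

Setting $\lambda$ equal to a zero of $G_d$ would produce a common zero of all the $G_l$. So $G_d$ is constant, and we scale it to $1$. Then

$$G=\Omega=\pi(z)-\pi(\lambda),\qquad \pi=-G_0,\qquad \deg\pi=d.$$

**Step 5: the structure of $X=\pi(A)$.** The space $S(w)$ contains $\mathcal K_j(w)+X^*\mathcal K_j(w)$. By (3.6) and Lemma 3.4 there are coprime $p_0,p_1$, with larger degree $d_0$, such that

$$R=X^*p_1(A)-p_0(A)\quad\text{has rank }\rho<t-d_0.$$

Taking adjoints gives $p_0(A)^*=p_1(A)^*X-R^*$. Hence

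$$p_0(A)^*\mathcal K_j(v)+p_1(A)^*\mathcal K_j(v)\subset p_1(A)^*\mathcal K_{j+d}(v)+\operatorname{range}R^*.$$

The right side has dimension at most $j+d+\rho$, so it is orthogonal to $\tilde\kappa(A)v$ for some nonzero $\tilde\kappa$ of degree at most $j+d+\rho$. Then $\tilde\kappa p_0$ and $\tilde\kappa p_1$ belong to $\mathcal E_{d+t}$, and

$$\tilde\kappa(\lambda)\big(p_0(z)p_1(\lambda)-p_1(z)p_0(\lambda)\big)$$

is a relation of size $(t,d+t)$. By (3.5), $\pi(z)-\pi(\lambda)$ divides the second factor.

The function $r=p_0/p_1$ is therefore constant on the fibers of $\pi$. It follows that $r=\hat r\circ\pi$, where $\hat r(\zeta)=d^{-1}\sum_{\pi(z)=\zeta}r(z)$ is rational. Write $\hat r=\hat p_0/\hat p_1$ in lowest terms. The polynomials $\hat p_0\circ\pi$ and $\hat p_1\circ\pi$ are coprime, so after scaling they equal $p_0$ and $p_1$. Thus

$$R=X^*\hat p_1(X)-\hat p_0(X).$$

Because $A$ is nonderogatory, the minimal polynomial of $X$ has degree at least $n/d>t^2$. Lemma 3.5 shows that (2.2) holds for a polynomial $\alpha\pi+\alpha'$ of degree $d\le\gamma$, with $\operatorname{rank}E<t\le C$. If $d=c$, then $\operatorname{rank}E\le t_0-1\le2(c+1)s/(c+1-\gamma)$. ∎

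## 4. Examples

In this section the inner product is Euclidean and all matrices are nonderogatory. We say that the budget $(\gamma,s)$ is *insufficient* if, for almost every $x_0$, no realization of any length $k\in[C(\gamma,s),n]$ has memory $s$ and cost at most $\gamma k$.

We use the following consequence of (2.2): with $X=\pi(A)$, one of $X-X^*$ and $X^*X-I$ has rank at most $2\operatorname{rank}E$. For a normal matrix this means that all but $2\operatorname{rank}E$ eigenvalues lie on the harmonic curve $\operatorname{Im}\pi=0$, or that all but as many lie on the lemniscate $|\pi|=1$.

### 4.1. An implicit step for the wave equation

Let $S$ be Hermitian positive definite with distinct eigenvalues, let $\tau>0$, and take

$$A=\begin{bmatrix}I&-\tau I\\ \tau S&I\end{bmatrix}.$$

The matrix $(A-I)^2$ is Hermitian, so five vectors and two products per step reproduce GMRES.

On the other hand, $A$ is unitarily similar to a direct sum of $n/2$ blocks of order two, at most one of which is normal. A polynomial of degree one cannot make a nonnormal block Hermitian or unitary. Every budget with $\gamma<2$ is therefore insufficient for large $n$.

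### 4.2. Every integer cost occurs

Let $d\ge2$, and let $A$ be normal with $n/d$ distinct nonzero eigenvalues on each of the $d$ lines that form $\{z:z^d\in\mathbb R\}$. Since $A^d$ is Hermitian, $d$ products per step and $2d+1$ vectors suffice.

If $\deg\pi<d$, the curve $\operatorname{Im}\pi=0$ contains fewer than $d$ lines, and $|\pi|=1$ contains none. In either case one of the $d$ lines meets the curve in fewer than $2d$ points. Every budget with $\gamma<d$ is thus insufficient for large $n$.

### 4.3. Rational functions do not suffice

Let $A$ be normal with distinct nonzero eigenvalues, half of them real and half on the unit circle. Then $A+A^{-1}$ is Hermitian. However, a lemniscate contains no line, and a harmonic curve contains no circle by the maximum principle. Each such curve therefore misses at least $n/2-4\deg\pi$ eigenvalues. Every budget is insufficient for large $n$, although $A$ is the direct sum of two matrices that each need only one product per step.

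### 4.4. Convection-diffusion

Let $A=\operatorname{tridiag}(-1-\varepsilon,\,2,\,-1+\varepsilon)$ with $0<\varepsilon<1$. This is a one-dimensional analogue of the linear part of the nonsymmetric Bratu problem in [15].

For $X=\pi(A)$ with $\deg\pi=d$, the matrices $X-X^*$ and $X^*X-I$ have upper bandwidths $d$ and $2d$. Their outermost diagonals contain no zeros, so both have rank at least $n-2d$. Every budget is insufficient once $n>2C+2\gamma$, however small $\varepsilon$ is.

This example also shows that the null set in Theorem 2.2(ii) cannot be removed. If $Af_0=e_1$, then $q_j=\pm e_j$, and these vectors obey a three-term recurrence.

## 5. Conclusion

The short-term recurrence of AATGS for symmetric problems belongs to the first level of a hierarchy. With bounded memory, AA($\infty$) can be reproduced at $d$ evaluations per step exactly when a nonconstant polynomial of degree at most $d$ makes $A$ Hermitian or unitary on the Krylov space, up to bounded rank. For all other matrices and almost every initial guess, no rearrangement of evaluations and linear combinations reaches that cost.

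The result has three limitations. The constant $C(\gamma,s)$ is computable but very large, and we do not know its true order. The necessity proof uses complex initial guesses, so it covers real matrices but not methods that work only for real initial guesses. Finally, the theorem concerns the exact iterates. It does not rule out cheap methods that are only nearly optimal, and it makes no claim about the stability of Algorithm 2.1 in floating point arithmetic.

## References

[1] S. A. Amitsur, *Generalized polynomial identities and pivotal monomials*, Trans. Amer. Math. Soc., 114 (1965), pp. 210–226.

[2] D. G. Anderson, *Iterative procedures for nonlinear integral equations*, J. Assoc. Comput. Mach., 12 (1965), pp. 547–560.

[3] T. Barth and T. Manteuffel, *Multiple recursion conjugate gradient algorithms. Part I: Sufficient conditions*, SIAM J. Matrix Anal. Appl., 21 (2000), pp. 768–796.

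[4] B. Beckermann, C. Mertens, and R. Vandebril, *On a fast Arnoldi method for BML-matrices*, arXiv:1702.00671, 2017.

[5] B. Beckermann and L. Reichel, *The Arnoldi process and GMRES for nearly symmetric matrices*, SIAM J. Matrix Anal. Appl., 30 (2008), pp. 102–120.

[6] A. J. Durán and W. Van Assche, *Orthogonal matrix polynomials and higher-order recurrence relations*, Linear Algebra Appl., 219 (1995), pp. 261–280.

[7] V. Faber and T. Manteuffel, *Necessary and sufficient conditions for the existence of a conjugate gradient method*, SIAM J. Numer. Anal., 21 (1984), pp. 352–362.

[8] H. Flanders, *On spaces of linear transformations with bounded rank*, J. London Math. Soc., 37 (1962), pp. 10–16.

[9] C. F. Jagels and L. Reichel, *A fast minimal residual algorithm for shifted unitary matrices*, Numer. Linear Algebra Appl., 1 (1994), pp. 555–570.

[10] J. Liesen, *When is the adjoint of a matrix a low degree rational function in the matrix?*, SIAM J. Matrix Anal. Appl., 29 (2007), pp. 1171–1180.

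[11] J. Liesen and Z. Strakoš, *On optimal short recurrences for generating orthogonal Krylov subspace bases*, SIAM Rev., 50 (2008), pp. 485–503.

[12] F. Marcellán and I. Rodríguez González, *A class of matrix orthogonal polynomials on the unit circle*, Linear Algebra Appl., 121 (1989), pp. 233–241.

[13] F. Marcellán and G. Sansigre, *On a class of matrix orthogonal polynomials on the real line*, Linear Algebra Appl., 181 (1993), pp. 97–109.

[14] Y. Saad and M. H. Schultz, *GMRES: A generalized minimal residual algorithm for solving nonsymmetric linear systems*, SIAM J. Sci. Stat. Comput., 7 (1986), pp. 856–869.

[15] Z. Tang, T. Xu, H. He, Y. Saad, and Y. Xi, *Anderson Acceleration with Truncated Gram-Schmidt*, arXiv:2403.14961, 2024.

[16] H. F. Walker and P. Ni, *Anderson acceleration for fixed-point iterations*, SIAM J. Numer. Anal., 49 (2011), pp. 1715–1735.

[17] F. Wei, C. Bao, Y. Liu, and G. Yang, *Convergence analysis for restarted Anderson mixing and beyond*, arXiv:2307.02062, 2023.
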